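# Best Subset Selection and the Supermodularity Ratio of the Design: A Subpolynomial Guarantee Below Two and ETH-Hardness Above Two

Claude

*Autonomous unpublished manuscript*

## Abstract

Best subset selection is NP-hard, and the standard guarantees for greedy methods require a bound on eigenvalues or on the submodularity ratio. Sauk and Sahinidis used a different parameter, the supermodularity ratio, to analyze backward stepwise elimination. We ask what efficient algorithms can achieve on full-rank designs whose ratio is at most a constant $\beta$ for every response. The answer changes at $\beta=2$. For every fixed $\beta<2$, forward stepwise selection attains a $k^{-O(1/\log\log k)}$ fraction of the best $R^2$ achievable with $k$ features. With $k^{1+o(1)}\log(1/\varepsilon)$ features, it attains a $1-\varepsilon$ fraction. Neither bound depends on the number of candidate features or assumes anything about eigenvalues. For every fixed $\beta>2$, the Exponential Time Hypothesis (ETH) rules out such guarantees for all polynomial-time algorithms. For some $c>0$, they cannot find $k^{1+c}$ features with $R^2>k^{-c}$, even when $k$ features achieve $R^2\ge 1-k^{-c}$.

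**Keywords** Regression · Variable selection · Supermodularity ratio · Greedy algorithms · Hardness of approximation

## Introduction

Best subset selection asks for the $k$ features, out of $n$, that give the best least squares fit. The problem is hard even to approximate [1, 8, 15], so it is usually solved with heuristics. It is therefore important to know which properties of the data make a good solution attainable.

Sauk and Sahinidis [18] approached this question through the supermodularity ratio $\beta$. This ratio compares the summed costs of deleting features individually with the cost of deleting them together. They showed that backward stepwise elimination (BSE) retains a $(1-\beta/k)^{n-k}$ fraction of the optimal $R^2$, and proposed the bound as a guide to choosing a method. The bound is exponentially small when $n\gg k$. It leaves open whether a bounded ratio makes sparse regression tractable at all.

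We answer this question for the ratio of the design, meaning the worst ratio over all responses. Designs have full column rank throughout. Our contributions are as follows.

1. For every fixed $\beta<2$, forward stepwise selection (FSS) loses only a factor $k^{o(1)}$ on designs of ratio at most $\beta$ (Theorem 1). The loss can be taken either in $R^2$ or in the number of features.
2. For every fixed $\beta>2$, assuming ETH, every polynomial-time algorithm loses a power of $k$ in $R^2$, even if it may use a power of $k$ more features (Theorem 2). Under ETH, two is thus the threshold for subpolynomial approximation.
3. Theorem 1 applies where earlier guarantees are weak. At ratios arbitrarily close to one, both the smallest eigenvalue and the submodularity ratio can be polynomially small (Proposition 1).

The next section reviews earlier work and fixes notation. The third and fourth sections prove the two theorems. The fifth compares them with other guarantees, and the last states what remains open.

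## Literature Review

### Best Subset Selection Problem Formulation

Let $\mathbf A\in\mathbb R^{m\times n}$ have linearly independent columns $a_1,\dots,a_n$, and let $y\ne0$. The problem is

$$\min_x\|y-\mathbf Ax\|^2\quad\text{subject to }\|x\|_0\le k. \tag{1}$$

Let $P_S$ be the orthogonal projection onto the span of the columns indexed by $S$. Problem (1) is equivalent to maximizing $f(S)=R_S^2=\|P_Sy\|^2/\|y\|^2$ over $|S|\le k$. We denote the maximum by $\mathrm{OPT}_k$.

### Stepwise Selection and Elimination

FSS starts from the empty set and repeatedly adds the feature that increases $f$ most. BSE starts from all features and repeatedly deletes the one that decreases $f$ least. BSE is exact when the optimal residual is sufficiently small [2, 5].

Guarantees for FSS go back to Natarajan [15] and depend on the conditioning of the design. Lin, Mirrokni and Woodruff [14] study the restricted condition number as a barrier to efficient algorithms. Kelner et al. [13] handle ill-conditioned covariances with few outlying eigenvalues. Foster, Karloff and Thaler [8] prove strong inapproximability for unrestricted designs, without any bound on the supermodularity ratio.

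### Submodularity and Supermodularity

Das and Kempe [6] extended the greedy analysis of Nemhauser et al. [16] to show that FSS attains $(1-e^{-\gamma})\mathrm{OPT}_k$. Their submodularity ratio $\gamma$ compares the summed gains of single features with their joint gain. It is at least the smallest eigenvalue $\lambda_{\min}$ of the Gram matrix of the normalized columns.

The supermodularity ratio of [18] is the least $\beta$ such that

$$\sum_{i\in S}\big[f(L)-f(L\setminus\{i\})\big]\le\beta\,\big[f(L)-f(L\setminus S)\big]\qquad\text{for all }S\subseteq L. \tag{2}$$

Thiery and Ward [19] use the same inequality together with a bound on $\gamma$, and show that $\beta\le1/\lambda_{\min}$.

We write $\beta(\mathbf A)$ for the least $\beta$ such that (2) holds for every response $y$. We also write

$$V(i\mid L)=\operatorname{dist}\big(a_i,\ \operatorname{span}\{a_j:j\in L,\ j\ne i\}\big)^2 .$$

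Note that $i$ itself is always excluded from the span.

## Algorithmic Analysis of FSS Below Ratio Two

**Theorem 1** *Fix $1\le\beta<2$. There is a constant $C_\beta$ with the following property. Let $k\ge16$ and*

$$\kappa=\exp\!\big(C_\beta\log k/\log\log k\big).$$

*If $\beta(\mathbf A)\le\beta$, then for every response the set $S_t$ selected by $t$ steps of FSS satisfies*

$$f(S_t)\ge\big(1-e^{-t/(\kappa k)}\big)\,\mathrm{OPT}_k .$$

*In particular, $f(S_k)\ge \mathrm{OPT}_k/(2\kappa)$, and $f(S_t)\ge(1-\varepsilon)\mathrm{OPT}_k$ once $t\ge\kappa k\log(1/\varepsilon)$.*

The proof tracks how quickly $V(i\mid R)$ decreases as a random set $R$ grows. An elementary argument allows a constant-factor decrease each time $R$ doubles, which gives only a polynomial bound. We show that the decrease remains a constant factor when $R$ grows by a power of $\log k$. Four lemmas are needed.

**Lemma 1** *For any $\beta\ge1$, we have $\beta(\mathbf A)\le\beta$ if and only if*

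$$\sum_{i\in L}x_i^2\,V(i\mid L)\le\beta\|\mathbf Ax\|^2\qquad\text{for all }L\text{ and all }x\text{ supported on }L. \tag{3}$$

*This property is preserved by rescaling columns. It is also preserved by projecting the columns outside a set $R$ orthogonally to those in $R$.*

*Proof* If $x$ is the least squares solution on $L$, deleting $i$ increases the residual sum of squares by $x_i^2V(i\mid L)$. Taking $y=\mathbf Ax$ and $S=L$ in (2) therefore gives (3).

Conversely, let $x$ and $x'$ be the least squares solutions on $L$ and $L\setminus S$. Then $x-x'$ agrees with $x$ on $S$, and $\|\mathbf A(x-x')\|^2=\|P_Ly\|^2-\|P_{L\setminus S}y\|^2$. Applying (3) to $x-x'$ gives (2).

Rescaling does not affect (3). For the projection, apply (3) on $L\cup R$ with the coefficients on $R$ chosen to minimize the right side. □

For the rest of this section, assume $\beta(\mathbf A)\le\beta<2$ and put $K=\log\frac1{2-\beta}$.

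For a set $L$, let $\Sigma$ be the inverse of its Gram matrix, so that $V(i\mid L)=1/\Sigma_{ii}$. Inequality (3) is equivalent to

$$\Sigma\preceq\beta\operatorname{diag}(\Sigma). \tag{4}$$

The matrix with entries $\rho_{ij}=\Sigma_{ij}/\sqrt{\Sigma_{ii}\Sigma_{jj}}$ thus satisfies $0\preceq\rho\preceq\beta I$, and hence $\rho^2\preceq\beta\rho$. Taking diagonal entries, and using the Schur complement formula, we obtain

$$\sum_{j\ne i}\rho_{ij}^2\le\beta-1,\qquad V(i\mid L)=(1-\rho_{ij}^2)\,V(i\mid L\setminus\{j\})\quad(j\ne i). \tag{5}$$

**Lemma 2** *(a) If $J\subseteq W$, adding $s$ features to $W$ decreases $\sum_{i\in J}\log V(i\mid W)$ by at most $Ks$.*

*(b) Let $i\notin R$, and let $R'$ be a uniformly random subset of $R$ of size $\ell\ge1$. Put $D=\log\frac{V(i\mid R')}{V(i\mid R)}$ and $H=\log(|R|/\ell)$. Then $\mathbb ED\le KH$ and $\mathbb ED^2\le K^2(H+H^2)$.*

*Proof* The numbers $\delta_{ij}=-\log(1-\rho_{ij}^2)$ are symmetric in $i$ and $j$. By (5),

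$$\prod_{j\ne i}(1-\rho_{ij}^2)\ge1-\sum_{j\neq i}\rho_{ij}^2\ge2-\beta,$$

so $\sum_{j\ne i}\delta_{ij}\le K$. Adding a feature $j$ decreases the sum in (a) by $\sum_{i\in J}\delta_{ij}\le K$, with $\delta$ computed in the enlarged set. This proves (a).

For (b), delete random elements of $R$ one at a time. When $s$ elements remain, the next increment $Z_s$ of $\log V(i\mid\cdot)$ lies in $[0,K]$ and has conditional mean at most $K/s$. Hence $\mathbb EZ_s^2\le K^2/s$, and $\mathbb EZ_sZ_{s'}\le K^2/(ss')$ for $s\ne s'$. Summing over $\ell<s,s'\le|R|$ proves both bounds. □

The next lemma is the main step. Its comparison between the number of sparse vectors and the covering number of a ball is borrowed from lower bounds for Gelfand widths [9].

**Lemma 3** *Suppose the columns have unit norm, $k\ge16$ and $1\le|L|\le k$. Then*

$$\frac1{|L|}\sum_{i\in L}\log\frac1{V(i\mid L)}=O_\beta\!\left(\frac{\log k}{\log\log k}\right).$$

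*Proof* Define $h(r)=\mathbb E\log V(i\mid R)$, where $R\subset L$ is a uniformly random set of size $r$ and $i$ is uniform in $L\setminus R$. The quantity to be bounded is $-h(|L|-1)$. By (5) and Lemma 2(b),

$$h(1)\ge-K,\qquad h(\ell)-h(r)\le K\log(r/\ell)\quad(1\le\ell\le r). \tag{6}$$

This handles sets of bounded size. Since $\log k/\log\log k$ increases for $k\ge16$, we may assume that $|L|=k$ and that $k$ is large in terms of $\beta$.

Let $M=\lfloor(\log k)^{1/7}\rfloor$ and $\Delta=2K+4$. We claim that

$$h(2\ell-1)-h(M\ell)\le\Delta+2\qquad\text{whenever }\ell\ge1\text{ and }M\ell\le ke^{-\sqrt{\log k}}. \tag{7}$$

Suppose that (7) fails for some $\ell$.

*Step 1: many features lie close to one subspace.* Choose uniformly random sets $R'\subset R\subset L$ and $U\subset L\setminus R$, with $|R'|=|U|=\ell$ and $|R|=M\ell$. For $i\in U$, put

$$Y_i=\log\frac{V(i\mid R'\cup U)}{V(i\mid R)}\ \le\ D_i=\log\frac{V(i\mid R')}{V(i\mid R)} .$$

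Call $i$ *useful* if $Y_i>\Delta$ and $D_i\le M$. Then

$$Y_i\le\Delta+M\,\mathbf 1\{i\text{ is useful}\}+D_i^2/M .$$

For uniform $i\in U$, the failure of (7) says that $\mathbb EY_i>\Delta+2$. Lemma 2(b) gives $\mathbb ED_i^2\le K^2(\log M+\log^2M)\le M$. Hence $i$ is useful with probability at least $1/M$.

Fix $R'$ and $R$ for which this remains true conditionally. With probability at least $1/(2M)$, the random set $U$ then has at least $s=\lceil\ell/(2M)\rceil$ useful members. For each such $U$, choose a set $U^*$ of exactly $s$ useful members.

*Step 2: two signed sums nearly coincide.* Let $E$ be the range of $P_R-P_{R'}$, which has dimension at most $M\ell$. For $i\in U^*$, write

$$\frac{(I-P_{R'})a_i}{\sqrt{V(i\mid R)}}=u_i+w_i,\qquad u_i\in E,\quad w_i\perp E .$$

Then $\|w_i\|=1$ and $\|u_i\|^2\le e^M$. By averaging over random signs, we can choose signs such that $u_U=\sum_{U^*}\pm u_i$ and $w_U=\sum_{U^*}\pm w_i$ satisfy

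$$\|w_U\|^2+e^{-M}\|u_U\|^2\le2s .$$

The ball of radius $\sqrt{2se^M}$ in $E$ is covered by at most $(1+4\sqrt2\,e^{M/2})^{M\ell}\le e^{M^2\ell}$ balls of diameter $\sqrt s$. One of these balls contains $u_U$ with probability at least $e^{-M^2\ell}/(2M)\ge e^{-2M^2\ell}$. Fix a set $U_1$ with $u_{U_1}$ in that ball.

A union bound over subsets of $U_1^*$ gives

$$\Pr\big(|U\cap U_1^*|\ge s/2\big)\le\Big(\frac{4\ell}{k-M\ell}\Big)^{s/2}\le\exp\!\Big(-\frac{\ell\sqrt{\log k}}{4M}\Big)<e^{-2M^2\ell},$$

because $\sqrt{\log k}>8M^3$. So there is a set $U_2$ with $u_{U_2}$ in the same ball and with $J=U_1^*\setminus U_2^*$ of size greater than $s/2$.

*Step 3: contradiction.* The difference of the two signed sums has squared norm

$$\|u_{U_1}-u_{U_2}\|^2+\|w_{U_1}-w_{U_2}\|^2\le s+8s .$$

It is a combination of the columns in $W=R'\cup U_1^*\cup U_2^*$, and its coefficient on each $i\in J$ is $\pm V(i\mid R)^{-1/2}$. By (3),

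$$\frac1{|J|}\sum_{i\in J}\frac{V(i\mid W)}{V(i\mid R)}\le\frac{9\beta s}{|J|}<36. \tag{8}$$

On the other hand, each $i\in J$ is useful in $U_1$, so $V(i\mid R'\cup U_1^*)>e^\Delta V(i\mid R)$. By Lemma 2(a), adding $U_2^*$ decreases the average of $\log V(i\mid\cdot)$ over $J$ by at most $Ks/|J|\le2K$. The arithmetic–geometric mean inequality now bounds the left side of (8) below by $e^{\Delta-2K}=e^4>36$. This proves (7).

Together, (6) and (7) give $h(\ell)-h(M\ell)\le3K+6$ in the range of (7). Let $M^r$ be the largest power of $M$ not exceeding $ke^{-\sqrt{\log k}}$. Sum over $\ell=1,M,\dots,M^{r-1}$, and use (6) between $M^r$ and $k-1$. This gives

$$-h(k-1)\le K+(3K+6)\frac{\log k}{\log M}+K\big(\sqrt{\log k}+\log M\big),$$

which proves the lemma. □

Lemma 3 controls a geometric mean, whereas FSS needs an arithmetic mean. Passing from one to the other uses $\beta<2$ a second time.

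**Lemma 4** *Under the assumptions of Lemma 3,*

$$\frac1{|L|}\sum_{i\in L}\frac1{V(i\mid L)}\le\exp\!\big(O_\beta(\log k/\log\log k)\big).$$

*Proof* Choose $L$ to maximize the left side among nonempty sets of size at most $k$, and call the maximum $\Lambda$. Put $d_i=1/V(i\mid L)\ge1$.

By maximality, deleting any $j$ decreases the trace of the inverse Gram matrix by at least $\Lambda$. By (5), this says that

$$d_j+\sum_{i\ne j}\rho_{ij}^2d_i\ge\Lambda .$$

Hence $\min(d_j,\Lambda)\ge\Lambda-\sum_{i\ne j}\rho_{ij}^2d_i$. Averaging over $j$ and using (5) gives

$$\frac1{|L|}\sum_j\min(d_j,\Lambda)\ge(2-\beta)\Lambda .$$

We may assume $\Lambda>2/(2-\beta)$. Convexity of $t\mapsto\Lambda^t$ gives $\min(d,\Lambda)\le1+\Lambda\log d/\log\Lambda$ for all $d\ge1$. It follows that

$$\log\Lambda\le\frac2{2-\beta}\cdot\frac1{|L|}\sum_j\log d_j ,$$

and Lemma 3 applies. □

*Proof of Theorem 1* Normalize $\|y\|=1$. Let $S^*$ be optimal and put $L=S^*\setminus S_t$. If $L$ is empty, then $f(S_t)\ge\mathrm{OPT}_k$ already.

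Otherwise, project the columns in $L$ orthogonally to those in $S_t$ and normalize them. By Lemma 1, the new columns satisfy (3). Let $\Sigma$ be their inverse Gram matrix and $b$ the vector of their inner products with $y$. Adding feature $i$ to $S_t$ increases $f$ by $b_i^2$. By (4) and Lemma 4, for a suitable $C_\beta$,

$$\mathrm{OPT}_k-f(S_t)\le f(S_t\cup L)-f(S_t)=b^{\mathsf T}\Sigma b\le\beta\operatorname{tr}(\Sigma)\max_ib_i^2\le\kappa k\,\big[f(S_{t+1})-f(S_t)\big].$$

Each step therefore multiplies a positive gap to $\mathrm{OPT}_k$ by at most $1-1/(\kappa k)$. □

The theorem depends on least squares geometry and does not follow from (2) alone. For $|S^*|=k\le n/2$, the abstract function $f(S)=2|S\setminus S^*|+|S\cap S^*|^\beta$ satisfies (2). On this function FSS obtains $2k$, while the optimum is at least $k^\beta$.

## Hardness Above Ratio Two

**Theorem 2** *Fix $\beta>2$, and consider rational instances of (1) with full column rank and $\beta(\mathbf A)\le\beta$. For $G>2$, let the $G$-gap problem be to distinguish between the following cases:*

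- *some $k$ features have $R^2\ge1-1/G$;*
- *every set of at most $Gk$ features has $R^2\le1/G$.*

*For every constant $G>2$, this problem is NP-hard. Moreover, there is $c=c(\beta)>0$ such that, assuming ETH, it has no polynomial-time algorithm for $G=k^c$.*

Since $\beta(\mathbf A)$ bounds the ratio for every response, the theorem also applies to the response-specific ratio of [18].

### Background

ETH states that 3-SAT cannot be solved in time subexponential in the number of variables [12].

An *agreement instance* consists of a loopless $d$-regular multigraph on $v$ vertices and a nonempty, explicitly listed set of labels for each vertex. Each edge $e=ij$ carries two maps $\pi_{e,i}$ and $\pi_{e,j}$ from the labels of its endpoints to a common set. A labeling $\sigma$ satisfies $e$ if $\pi_{e,i}(\sigma_i)=\pi_{e,j}(\sigma_j)$. The *value* is the largest fraction of edges that a labeling satisfies. We use two known results.

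**(H1)** For every constant $\delta>0$, it is NP-hard to distinguish value $1$ from value at most $\delta$.

This follows from the same statement for biregular Label Cover [4, 17]. Join each pair of left vertices once for every common right neighbor, and require their projections to agree. Giving each right vertex its most frequent projected label shows that the value does not increase.

**(H2)** Assuming ETH, no polynomial-time algorithm distinguishes value $1$ from value at most $v^{-1/2}$ on the complete graph.

This is a consequence of the main theorem of Dinur and Manurangsi [7], who obtain soundness $v^{-1+o(1)}$. In their reduction, each vertex is a set of clauses and its labels are the satisfying partial assignments. Two labels are compatible when they coincide on their shared variables, so the hard instances are agreement instances.

### Replacing a Feature by a Tree

Suppose we replace a feature by many copies carrying independent noise. Using $s$ copies with total coefficient $z$ then costs $z^2/s$, and optimizing the allocation of copies leads to a convex $\ell_1$ problem. We arrange the noise so that the cost is of order $z^2/s^p$ with $p>1$, which leads to a nonconvex $\ell_q$ problem with $q<1$. The faster decay is that of stratified sampling [11]. The difficulty is to obtain it with a ratio only slightly above two.

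Fix an integer $B\ge4$ with $2(1-1/B)^{-3}\le\beta$, and put

$$\theta=(1-1/B)^2,\qquad p=1+\frac{\log(1/\theta)}{\log B}>1 .$$

Take a complete $B$-ary tree of depth $T\ge1$, with $N=B^T$ leaves. For a vector $x$ indexed by the leaves, let $z=\sum_ix_i$ be its *mass*, and let $x(\nu)$ be the sum of its entries below node $\nu$. Define

$$\mathcal E(x)=\sum_{t=1}^{T-1}\theta^t\sum_{\operatorname{depth}(\nu)=t}\big(x(\nu)-zB^{-t}\big)^2+B^2\theta^T\sum_ix_i^2 . \tag{9}$$

This is a sum of squares of rational linear forms. Hence $\mathcal E(x)=\|\sum_ix_ig_i\|^2$ for explicit, linearly independent rational vectors $g_i$.

Now let $c_u$ be any finite family of vectors of norm at most one. Replace each $c_u$ by a *block* of $N$ columns $c_u\oplus g_i$, using separate coordinates for the $g_i$ of different blocks. If $x^u$ is the part of $x$ in block $u$ and $z_u$ is its mass, then

$$\|\mathbf Ax\|^2=\Big\|\sum_uz_uc_u\Big\|^2+\sum_u\mathcal E(x^u). \tag{10}$$

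**Lemma 5** *(a) The matrix $\mathbf A$ has full column rank and $\beta(\mathbf A)\le\beta$, whatever the vectors $c_u$ are.*

*(b) If $x$ has mass $z$ and is supported on $s$ leaves, then $\mathcal E(x)\ge z^2s^{-p}/8$. If $x$ is constant on all leaves, then $\mathcal E(x)=B^2z^2N^{-p}$.*

*Proof* (a) Full rank follows from the last term of (9). Put

$$W_t=\theta^t+\dots+\theta^{T-1}+B^2\theta^T\qquad(1\le t\le T).$$

Since $B^2\ge1/(1-\theta)$, we have $W_t\ge\theta^t/(1-\theta)$. Consequently $W_1\ge1$, and $W_{t+1}=W_t-\theta^t\ge\theta W_t$ for $t<T$.

Fix $L$. For $i\in L$, let $t_i\ge1$ be the smallest depth at which the ancestor of leaf $i$ has no other member of $L$ below it. Here a leaf counts as its own ancestor.

If the block of $i$ contains another member of $L$, then one such member $j$ shares the ancestor of $i$ at depth $t_i-1$. In that case $\|a_i-a_j\|^2=2W_{t_i}$. Otherwise $t_i=1$ and $\|a_i\|^2\le1+W_1\le2W_1$. In both cases,

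$$V(i\mid L)\le2W_{t_i}. \tag{11}$$

Let $x$ be supported on $L$. For $t_i<t<T$, consider the $B$ children of the ancestor of $i$ at depth $t-1$. One child has $x(\nu)=x_i$, and the others have $x(\nu)=0$. Whatever the mass of the block, these children contribute at least $\theta^t(1-1/B)x_i^2$ to (9).

These groups of children are disjoint for different $i$. Adding the leaf terms and using (10) gives

$$\|\mathbf Ax\|^2\ge(1-1/B)\sum_{i\in L}x_i^2\,W_{\min(t_i+1,T)}\ge(1-1/B)^3\sum_{i\in L}x_i^2W_{t_i}.$$

Together with (11), this proves (3).

(b) Let $t$ be the least integer with $B^t\ge2s$. If $t<T$, at most $s$ nodes at depth $t$ have $x(\nu)\ne0$. By the Cauchy–Schwarz inequality, that depth contributes

$$\theta^t\Big(\sum_\nu x(\nu)^2-z^2B^{-t}\Big)\ge\frac{\theta^tz^2}{2s}.$$

If $t\ge T$, the leaf term gives the same lower bound. Since $B^t\le B^2s$, we have $\theta^t=(B^t)^{1-p}\ge\theta^2s^{1-p}\ge s^{1-p}/4$. This proves the first claim. For constant $x$, only the leaf term of (9) remains, and it equals $B^2z^2N^{-p}$. □

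### The Reduction

Exact $\ell_q$ minimization is known to be NP-hard for $q<1$ [10]. We need a large gap that tolerates small violations of the constraints. The list decoding below follows the approach of Arora et al. [3].

**Lemma 6** *There is a constant $C=C(\beta)$ with the following property. Given an agreement instance and an integer $G\ge3$, one can construct an instance of (1) with $\beta(\mathbf A)\le\beta$ and $v\le k\le v^2d^2G^C$, in time polynomial in $G$ and the input size. If the value is $1$, the first case of the $G$-gap problem holds. If the value is less than $G^{-C}$, the second case holds.*

*Proof* Put

$$q=\frac2{1+p}<1,\qquad H=128B^2G^2,\qquad \alpha=(2H)^{-1/(1-q)},\qquad \tau=\Big(\frac\alpha{4H}\Big)^{1/(1-q)} .$$

The numbers $H$, $1/\alpha$ and $1/\tau$ are all at most $G^{O_\beta(1)}$. Choose a power $N$ of $B$ with

$$v\,(8dGB/\alpha)^2\le N\le vd^2G^{O_\beta(1)} .$$

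Set $k=vN$ and $Q=vB^2N^{-p}$. Choose a power of two $\eta$ with $GQ\le\eta^2\le4GQ$. Our choice of $N$ ensures $\eta\le1$.

*Construction.* Create one block for each pair $u=(i,\sigma)$, where $\sigma$ is a label of vertex $i$. In terms of the block masses, write

$$\mu_i=\sum_\sigma z_{i,\sigma},\qquad\bar\mu=\frac1v\sum_i\mu_i,\qquad \mu_{e,i}(\xi)=\sum_{\sigma:\ \pi_{e,i}(\sigma)=\xi}z_{i,\sigma}.$$

Define the vectors $c_u$ by requiring $\sum_uz_uc_u$ to have the coordinates

$$\eta\bar\mu,\qquad\frac{\mu_i-\bar\mu}{2d}\ \ (\text{each vertex }i),\qquad\frac{\mu_{e,i}(\xi)-\mu_{e,j}(\xi)}{2d}\ \ (\text{each }e=ij\text{ and each }\xi). \tag{12}$$

Only values $\xi$ in the images of the two maps are needed. We have $\|c_u\|^2\le\eta^2/v^2+1/(4d^2)+1/(4d)\le1$, so Lemma 5 applies. This bound does not involve the number of labels, and so neither does $k$.

Let $y$ be the unit vector in the first coordinate of (12). Then

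$$R_S^2=\max\big\{\eta^2\bar\mu^2/\|\mathbf Ax\|^2:\ x\ne0\text{ supported on }S\big\}.$$

*Completeness.* Given a labeling that satisfies every edge, select its $v$ blocks and spread mass one evenly over each. This uses $k$ features. All coordinates in (12) except the first vanish. By Lemma 5(b), $R^2\ge\eta^2/(\eta^2+Q)\ge1-1/G$.

*Soundness.* Suppose that $|S|\le Gk$ and $R_S^2>1/G$. Then some $x$ supported on $S$ has $\bar\mu=1$ and $\|\mathbf Ax\|^2\le4G^2Q$. By (10), each difference in (12) has absolute value at most $4dG\sqrt Q\le\alpha/2$. In particular,

$$\mu_i\ge\tfrac12,\qquad|\mu_{e,i}(\xi)-\mu_{e,j}(\xi)|\le\alpha/2 . \tag{13}$$

Let $s_u$ be the number of features of $S$ in block $u$, and restrict sums to blocks with $s_u>0$. Lemma 5(b) gives $\sum_uz_u^2s_u^{-p}\le32G^2Q$. Also $\sum_us_u\le GvN$. By Hölder's inequality,

$$\sum_u|z_u|^q\le\Big(\sum_uz_u^2s_u^{-p}\Big)^{\frac1{1+p}}\Big(\sum_us_u\Big)^{\frac p{1+p}}\le32B^2G^2v=\frac{Hv}4 .$$

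Call vertex $i$ *good* if $\sum_\sigma|z_{i,\sigma}|^q\le H$. At least three quarters of the vertices are good. By regularity, at least half of the edges join two good vertices.

For a good vertex $i$, list the labels with $|z_{i,\sigma}|\ge\tau$. The list has at most $H\tau^{-q}$ members. The unlisted labels have total absolute mass at most $H\tau^{1-q}=\alpha/4$.

Let $e=ij$ join two good vertices. Since $q<1$, we have $\sum_\xi|\mu_{e,i}(\xi)|^q\le H$. Therefore

$$\tfrac12\le\sum_\xi|\mu_{e,i}(\xi)|\le H\max_\xi|\mu_{e,i}(\xi)|^{1-q},$$

so some $\xi$ has $|\mu_{e,i}(\xi)|\ge\alpha$. By (13), $|\mu_{e,j}(\xi)|\ge\alpha/2$. Both numbers exceed $\alpha/4$, so both lists contain a label that maps to $\xi$.

Choose a label independently and uniformly from each nonempty list, and label the other vertices arbitrarily. The expected fraction of satisfied edges is at least $\tau^{2q}/(2H^2)\ge G^{-C}$, for a suitable $C$. □

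*Proof of Theorem 2* For constant $G$, apply Lemma 6 with gap $\lceil G\rceil$ to (H1), taking $\delta<\lceil G\rceil^{-C}$.

For the second statement, use (H2). We may assume that $v$ is large, since instances with bounded $v$ can be solved by enumeration. Apply Lemma 6 with $G=\lfloor v^{1/(3C)}\rfloor$. Then $v^{-1/2}<G^{-C}$ and $v\le k\le v^5$. For $c=1/(16C)$ and large $v$, we have $G\ge k^c>2$. An algorithm for the $k^c$-gap problem would therefore contradict (H2). □

## Comparison with Other Guarantees

### Eigenvalues and the Submodularity Ratio

Lemma 4 bounds an average of the numbers $1/V(i\mid L)$. The corresponding bound for their maximum is false. For this reason, Theorem 1 cannot be obtained by bounding $\lambda_{\min}$ or $\gamma$ and then applying [6].

**Proposition 1** *For every $\beta>1$, there are $c>0$ and designs with arbitrarily many columns $k$ such that $\beta(\mathbf A)\le\beta$ and $\lambda_{\min}\le k^{-c}$. For a suitable response, the submodularity ratio is also at most $k^{-c}$.*

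*Proof* Let $\epsilon\le1/4$ be the reciprocal of an integer, and put $\lambda=(1-\epsilon)/2$. Take a binary tree of depth $T$ with one coordinate $e_\nu$ for each node. Give an internal node at depth $t$ the weight $\epsilon\lambda^t$, and each leaf the weight $\lambda^T$. A subtree rooted at depth $t$ then has total weight $\lambda^t$. Let $a_0$ be the unit vector whose entries are the square roots of the weights.

For each leaf, create $\epsilon^{-2T}$ *helper* columns. Each helper is the sum of a private unit coordinate and $\sum_{t<T}\pm\epsilon^{t+1}e_{\nu_t}$. Here $\nu_t$ is the ancestor of the leaf at depth $t$, and the sign is positive when the leaf lies under the left child of $\nu_t$. Helpers have squared norm at most $1+2\epsilon^2$.

Fix $L$. Call a node at depth $t$ *light* if at most $\epsilon^{-2t}$ helpers in $L$ lie below it. Every leaf is light. Call a node *heavy* if neither it nor any ancestor is light. The nodes that are not heavy form disjoint subtrees with light roots. Let $\Pi$ project onto their coordinates, and put $\Omega=\|\Pi a_0\|^2$.

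Let $x$ be supported on $L$. The Cauchy–Schwarz inequality in each of these subtrees gives $\|\Pi\sum_{j\ne0}x_ja_j\|^2\le2\epsilon^2\sum_{j\ne0}x_j^2$. Including the private coordinates, we obtain

$$\|\mathbf Ax\|^2\ge(1-2\epsilon)\Big(x_0^2\,\Omega+\sum_{j\ne0}x_j^2\Big). \tag{14}$$

We next show that $V(0\mid L)\le(1+O(\sqrt\epsilon))\,\Omega$. This is clear if the root is light, since then $\Omega=1$. Otherwise, put $\alpha_t=(\epsilon\lambda^t)^{1/2}\epsilon^{-t-1}$, which increases with $t$. Start with mass zero at the root, and process each heavy node at depth $t$ as follows.

- If both children are heavy, split the mass so that the left share exceeds the right by $\alpha_t$.
- If exactly one child is heavy, pass all the mass to it.
- If neither child is heavy, spread the mass evenly over the helpers in $L$ below the node.

By induction, the mass arriving at depth $t$ has absolute value at most $\alpha_{t-1}$. Let $x$ be the resulting helper coefficients, and put $r=a_0-\Pi a_0-\mathbf Ax$.

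The coordinate of $r$ vanishes at each heavy node of the first kind. At any other heavy node, it has absolute value at most $2(\epsilon\lambda^t)^{1/2}$. Below a node of the third kind, the private and deeper coordinates have total squared norm $O(\alpha_{t-1}^2\epsilon^{2t})=O(\epsilon\lambda^t)$. All remaining coordinates vanish.

Each node of the second or third kind has a light child whose subtree contributes $\lambda^{t+1}$ to $\Omega$. Hence $\|r\|^2=O(\epsilon\Omega)$, which proves the bound on $V(0\mid L)$. Together with (14) and Lemma 1, it gives $\beta(\mathbf A)\le1+O(\sqrt\epsilon)\le\beta$ for small $\epsilon$.

Finally, let $L$ contain all $k=1+(2/\epsilon^2)^T$ columns. Only the leaves are light, so $\Omega=(1-\epsilon)^T$. Thus $\lambda_{\min}\le V(0\mid L)\le k^{-c}$ for some $c>0$ and all large $T$. Let $y$ be the residual of $a_0$ on the helpers. Then $f(L)=1$, while the gains of single features sum to $V(0\mid L)$. □

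Appending orthogonal columns does not change the ratio, so these examples extend to any $n\ge k$. On them, the factor guaranteed by [6] is at most $k^{-c}$. When $\beta<2$, Theorem 1 guarantees $k^{-o(1)}$.

### Backward Elimination

BSE cannot replace FSS in Theorem 1. Take $n-1$ orthonormal columns, and let $y$ be their normalized sum. Add the column $\epsilon y+\sqrt{1-\epsilon^2}\,e$, where $e$ is a new unit coordinate. The ratio is at most $1/\lambda_{\min}=1/(1-\epsilon)$. BSE deletes the added column first, at zero cost, and ends with $R^2=k/(n-1)$. However, $\mathrm{OPT}_k\ge\epsilon^2$.

The averaging argument of [18] does give a bound independent of $n$ when it is applied inside the optimal set. This shows that a power of $k$, as in Theorem 2, is the correct form of the loss above two.

**Proposition 2** *For every fixed $\beta\ge1$, a polynomial-time algorithm attains $\Omega_\beta(k^{1-\beta})\,\mathrm{OPT}_k$ whenever (2) holds.*

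*Proof* Let $r=\lfloor\beta\rfloor$. If $k\le r$, enumerate all subsets. Otherwise, add the best set of at most $r$ features, and do so $\lfloor k/r\rfloor$ times.

To analyze one round, let $S$ be the current set. Run BSE on $S\cup S^*$, deleting only features outside $S$. When $j$ such features remain, (2) shows that the next deletion loses at most a fraction $\beta/j$ of the gain over $S$. Some set of at most $r$ features therefore gains at least

$$\prod_{j=r+1}^k\Big(1-\frac\beta j\Big)\,\big[\mathrm{OPT}_k-f(S)\big]=\Omega_\beta(k^{-\beta})\,\big[\mathrm{OPT}_k-f(S)\big].$$

Iterating over the rounds proves the claim. □

## Conclusions

We have located the value of the supermodularity ratio at which best subset selection changes character, for full-rank designs and with the ratio taken over all responses. For every fixed bound below two, ordinary forward selection is within a subpolynomial factor of optimal. For every fixed bound above two, a polynomial loss is achievable and, assuming ETH, unavoidable.

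Three questions remain open. We do not settle the case $\beta=2$. We do not know whether the factor $\kappa$ in Theorem 1 can be replaced by a constant. Finally, the proof of Theorem 1 uses (2) for responses other than the observed one, and we do not know whether a ratio below two for the observed response alone is enough.

## References

1. Amaldi, E., Kann, V.: On the approximability of minimizing nonzero variables or unsatisfied relations in linear systems. Theoretical Computer Science 209, 237–260 (1998).
2. Ament, S., Gomes, C.: On the optimality of backward regression: sparse recovery and subset selection. arXiv:2106.03235 (2021).
3. Arora, S., Babai, L., Stern, J., Sweedyk, Z.: The hardness of approximate optima in lattices, codes, and systems of linear equations. Journal of Computer and System Sciences 54, 317–331 (1997).
4. Arora, S., Lund, C., Motwani, R., Sudan, M., Szegedy, M.: Proof verification and the hardness of approximation problems. Journal of the ACM 45, 501–555 (1998).
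5. Couvreur, C., Bresler, Y.: On the optimality of the backward greedy algorithm for the subset selection problem. SIAM Journal on Matrix Analysis and Applications 21, 797–808 (2000).
6. Das, A., Kempe, D.: Approximate submodularity and its applications: subset selection, sparse approximation and dictionary selection. Journal of Machine Learning Research 19, 74–107 (2018).
7. Dinur, I., Manurangsi, P.: ETH-hardness of approximating 2-CSPs and directed Steiner network. In: Innovations in Theoretical Computer Science (2018).
8. Foster, D., Karloff, H., Thaler, J.: Variable selection is hard. In: Conference on Learning Theory (2015).
9. Foucart, S., Pajor, A., Rauhut, H., Ullrich, T.: The Gelfand widths of $\ell_p$-balls for $0<p\le1$. Journal of Complexity 26, 629–640 (2010).
10. Ge, D., Jiang, X., Ye, Y.: A note on the complexity of $L_p$ minimization. Mathematical Programming 129, 285–299 (2011).
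11. Haber, S.: A modified Monte-Carlo quadrature. Mathematics of Computation 20, 361–368 (1966).
12. Impagliazzo, R., Paturi, R.: On the complexity of $k$-SAT. Journal of Computer and System Sciences 62, 367–375 (2001).
13. Kelner, J., Koehler, F., Meka, R., Rohatgi, D.: Feature adaptation for sparse linear regression. In: Advances in Neural Information Processing Systems (2023).
14. Lin, H., Mirrokni, V., Woodruff, D.P.: The condition-number barrier in sparse least squares. arXiv:2608.02588 (2026).
15. Natarajan, B.K.: Sparse approximate solutions to linear systems. SIAM Journal on Computing 24, 227–234 (1995).
16. Nemhauser, G., Wolsey, L., Fisher, M.: An analysis of approximations for maximizing submodular set functions—I. Mathematical Programming 14, 265–294 (1978).
17. Raz, R.: A parallel repetition theorem. SIAM Journal on Computing 27, 763–803 (1998).
18. Sauk, B., Sahinidis, N.V.: Backward stepwise elimination: approximation guarantee, a batched GPU algorithm, and empirical investigation. SN Computer Science 2, 396 (2021).
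19. Thiery, T., Ward, J.: Two-sided weak submodularity for matroid constrained optimization and regression. arXiv:2102.09644 (2021).
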